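# Hidden Determinism Suffices for Compositional Inference on Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximization, powers and logarithms are intractable on general probabilistic circuits (PCs). Md-vtrees make them tractable by building marginal determinism into the circuit. We ask whether it is enough that the same distribution has *some* small circuit with the required determinism, and show that it is. Given any structured decomposable circuit, we compute its exact maximizer, reciprocal and logarithm in time polynomial in its size and in the size of the smallest equivalent deterministic PC on the same vtree. That PC is neither supplied nor constructed, and no randomness is used. It follows that the pipelines of the MD-calculus can be run without md-vtree labels. Different operations may also rely on different hidden circuits, whose determinisms could not coexist in one PC. This gives tractability conditions for mutual information and for every identifiable effect in a fixed causal diagram. The analogous statement for Boolean circuits is false unless NP = RP.

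## 1 INTRODUCTION

Probabilistic circuits (Choi et al., 2020) support exact inference when their structure matches the query. Marginals and products need only conditions on scopes. Maximization, powers and logarithms are NP-hard or #P-hard under those conditions, and become easy when the circuit is *deterministic* (Vergari et al., 2021).

Determinism is usually lost under marginalization. Wang and Kwiatkowska (2023) address this with *md-vtrees*, which label a vtree with the marginal determinisms that a circuit must satisfy. Their MD-calculus derives sufficient labels from a query, and the circuit is then built to respect them. The query must therefore be known in advance, and its demands must be consistent. For instance, the mutual information of $\mathbf X$ and $\mathbf Y$ calls for both $\mathbf X$- and $\mathbf Y$-determinism, and they observe that these conflict with full support.

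In this paper, we ask whether the circuit has to carry these determinisms at all. Suppose we hold an arbitrary structured PC for a distribution that also has a small marginal deterministic PC, which we have never seen. Can we obtain the benefits of the second circuit from the first? For Boolean circuits the answer is no (Proposition 2). We show that for probabilistic circuits it is yes.

Our first contribution is to identify a usable trace of the hidden circuit: all pointwise powers of the function have low rank across the cuts of the vtree. We call the largest such rank the *power rank*.

Next, we give exact algorithms for maximization, integer powers and logarithms that run in time polynomial in the input size and the power rank (Theorem 1). They compete with every labelling of the vtree at once (Theorem 2). They also apply to some distributions that have no deterministic structured PC of polynomial size.

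Finally, we let different operations use different hidden circuits. This handles mutual information (Corollary 1) and all identifiable causal effects (Theorem 3), including the uninstantiated extended napkin query, on which the MD-calculus fails.

### 1.1 Related Work

**Support Properties.** The tractability conditions of Vergari et al. (2021), Wang and Kwiatkowska (2023) and Wang et al. (2024) all concern the circuit that is given. Choi et al. (2022) solve marginal MAP on other circuits by pruning and splitting, at exponential worst-case cost. We know of no earlier guarantee for maximization or logarithms that is polynomial in the size of an unknown equivalent deterministic PC.

**Weighted Automata.** Deterministic structured PCs correspond to *unambiguous* weighted tree automata. Minimizing unambiguous automata is NP-hard (Jiang and Ravikumar, 1993), and weighted determinization (Mohri, 1997) can be exponentially wasteful here, as we show in Section 3.2. For words, Bell and Smertnig (2021) characterize unambiguous series by their reciprocals and by the exponents in a factorization of their values. Lemma 3 is a finite, polynomial-time counterpart of their exponent representation.

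We use two known tools: learning multiplicity automata (Angluin, 1987; Beimel et al., 2000; Marušić and Worrell, 2015), and testing integrality with lattices (see Buna-Marginean et al., 2024). Our reciprocal algorithm is a direct application of the first. The logarithm needs a new way of producing counterexamples.

**Low-Rank Tensors.** Structured circuits with signed weights are hierarchical Tucker tensors. Repeated squaring with truncation is a known numerical method for finding their largest entries (Reynolds et al., 2017; Grasedyck et al., 2019). Grasedyck et al. analyze its convergence without truncation, and show that truncation can lose the maximizer. We prove that under hidden determinism a version of this method is exact, with polynomial bit complexity. Our truncation step adapts that of Grasedyck (2010).

## 2 PRELIMINARIES

**Notation.** Let $\mathbf V$ be a set of $n$ binary variables. A vtree $v$ is a rooted binary tree whose leaves are the variables. A node $m$ has scope $\phi(m)$ and, if internal, children $m_1,m_2$. Let $A_m$ and $B_m$ be the sets of assignments to $\phi(m)$ and to $\mathbf V\setminus\phi(m)$. The *projection* of $v$ on $\mathbf Q$ deletes the other variables and contracts nodes with one child.

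Operations on functions are pointwise, and $\|\cdot\|$ is the Euclidean norm. Both $f^\alpha$ and $\log f$ are defined to be zero wherever $f$ is zero. In particular, $f^0$ is the indicator of the support.

**Definition 1 (Structured Circuit).** A *circuit* on $v$ has a list of functions $c_{m,i}:A_m\to\mathbb R$ at each vtree node. At leaves these are tables, and at internal nodes

$$c_{m,i}(a_1,a_2)=\sum_{j,k}\theta_{m,ijk}\,c_{m_1,j}(a_1)\,c_{m_2,k}(a_2).\tag{1}$$

The root has one function, which is the output. The *width* is the length of the longest list. The circuit is a *PC* if all its weights, including table entries, are non-negative.

**Definition 2 (Marginal Determinism).** A PC is *$\mathbf Q$-deterministic* if, in every sum (1) with $\phi(m)\cap\mathbf Q\ne\emptyset$, the supports of the terms have pairwise disjoint projections on $\mathbf Q$. It is *deterministic* if this holds for $\mathbf Q=\mathbf V$.

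This is the layered normal form of Wang and Kwiatkowska (2023, Appendix B), with univariate leaves. Our algorithms read and write circuits with rational weights, which may be negative, and $|C|$ denotes bit length. Hidden circuits may have real weights.

Sums, products, marginals, instantiations and inner products of circuits on a common vtree take polynomial time, whatever the signs. We regard a marginal either as a function on the projected vtree, or as a function on $v$ that ignores some variables.

**Definition 3 (Rank).** For a function $f$ of $\mathbf V$, $\operatorname{rk}(f)$ is the largest rank, over vtree nodes $m$, of the matrix $(f(a,b))_{a\in A_m,\,b\in B_m}$.

The output of a circuit is linear in the list at $m$:

$$f(a,b)=\sum_i c_{m,i}(a)\,\bar c_{m,i}(b).\tag{2}$$

Here $\bar c_{m,i}$ is computed by replacing that list with the $i$-th unit vector. Thus rank is at most width.

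## 3 HIDDEN DETERMINISM

In this section, we state the problem and introduce the parameter that governs our algorithms. Proofs of the numbered results are in the Appendix.

### 3.1 Witnesses

**Definition 4 (Witness).** Fix a vtree $v$. A *$\mathbf Q$-witness* for $p$ is a $\mathbf Q$-deterministic PC that computes $p$, on any vtree with the same projection on $\mathbf Q$ as $v$. We write $s_{\mathbf Q}(p)$ for the least width of a $\mathbf Q$-witness.

Witnesses always exist, since one may split off $\mathbf Q$ at the root and enumerate its values. The number $s_{\mathbf Q}(p)$ does not depend on the circuit that represents $p$.

**Problem 1 (Inference with a Hidden Witness).** Given a circuit $C$ for $p$, compute the maximum, powers and logarithm of the marginal $p(\mathbf Q)$ in time polynomial in $|C|$ and $s_{\mathbf Q}(p)$.

Separate witnesses are much less restrictive than one circuit with several determinisms. Iterating the argument of Wang and Kwiatkowska (2023, Proposition 1) gives the following.

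**Proposition 1 (Cost of a Common Witness).** *Let $\mathbf X,\mathbf Y$ be disjoint. If a PC with full support is both $\mathbf X$- and $\mathbf Y$-deterministic, then $\mathbf X$ and $\mathbf Y$ are independent.*

One might expect Problem 1 to be intractable, because its Boolean analogue is.

**Proposition 2 (Boolean Witnesses Do Not Help).** *Unless NP = RP, no algorithm counts the models of a structured DNNF in time polynomial in its size and the size of the smallest equivalent deterministic DNNF on the same vtree.*

### 3.2 Power Rank

**Definition 5 (Power Rank).** For $f\ge0$, let $\rho(f)=\max_{k\in\{1,2,\dots\}}\operatorname{rk}(f^k)$.

**Proposition 3 (Properties of Power Rank).**

*(a) $\rho(p(\mathbf Q))\le s_{\mathbf Q}(p)$.*

*(b) Let $\tau$ be a multiplicative real-valued map on a subgroup of $\mathbb R_{>0}$ that contains the nonzero values of $f$, and set $\tau(0)=0$. Then $\operatorname{rk}(\tau\circ f)\le\rho(f)$.*

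We call the functions in (b) *multiplicative images* of $f$. They include every real power. If $f$ is integer-valued, they also include the function that keeps only a chosen set of primes in the factorization of $f(x)$.

**Example.** Let $q_i$ be the $i$-th prime. Let $f(x)=1$ if $x$ has even parity, and $f(x)=\prod_iq_i^{x_i}$ otherwise. On every vtree, $f$ has a deterministic PC of width 4, with a weighted and an unweighted node for each parity. Yet at a vtree node with between $n/3$ and $2n/3$ variables, the rows of even parity are pairwise non-proportional. Determinizing bottom-up and merging proportional states therefore produces $2^{\Omega(n)}$ states.

Low power rank is strictly weaker than having a small witness, even if the witness may choose its vtree freely.

**Proposition 4 (Beyond Witnesses).**

*(a) There are full-support PCs of constant width for $p(\mathbf X,\mathbf Y)$, with $|\mathbf X|=|\mathbf Y|=d$ and $\rho(p(\mathbf X))\le4$, such that every $\mathbf X$-deterministic PC for $p$, on any vtree, has width at least $2^d$.*

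*(b) There are full-support PCs of polynomial size and polynomial power rank that have no equivalent deterministic PC of polynomial size on any vtree.*

## 4 COMPOSITIONAL INFERENCE WITHOUT LABELS

We now solve Problem 1.

**Theorem 1 (Hidden Determinism Suffices).** *Let $C$ be a circuit computing a nonzero function $f\ge0$. Without randomness, and without knowing $\rho(f)$, each of the following can be computed in time polynomial in $|C|$ and $\rho(f)$:*

*(a) MAX: an assignment maximizing $f$.*

*(b) LOG: positive integers $\gamma_i$ and circuits $E_i$ such that $\log f=\sum_iE_i\log\gamma_i$.*

*(c) POW: a circuit for $f^\alpha$, for an integer $\alpha$. The time also depends polynomially on $|\alpha|$.*

*(d) POW: a circuit within a factor $1\pm\varepsilon$ of $f^\alpha$ at every assignment, for a rational $\alpha$ and $0<\varepsilon<1$. The time also depends polynomially on $|\alpha|$, the bit length of $\alpha$, and $\log(1/\varepsilon)$.*

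*All output circuits are on the vtree of $C$.*

After clearing denominators, we may assume that $f$ takes values in $\{0,1,\dots,2^L\}$, where $L\ge1$ is polynomial in $|C|$. This scaling preserves $\rho(f)$, and we assume it from now on.

### 4.1 Reciprocals

We construct output circuits by learning them. The target can be evaluated at any single assignment, so the difficulty lies in finding an assignment at which a hypothesis is wrong. We use two tests.

**Lemma 1 (Tests).** *Given a circuit $h$, one can in polynomial time:*

*(a) find $x$ with $h(x)^2\ge2^{-n}\|h\|^2$, and hence a nonzero value if there is one;*

*(b) find $x$ with $h(x)\notin\mathbb Z$, or certify that there is none.*

**Lemma 2 (Learning).** *Suppose we can evaluate a function $u$ whose values are rationals of at most $\ell$ bits. There is a learner that proposes circuits of width at most $\max(1,\operatorname{rk}(u))$ and can receive at most $2n\operatorname{rk}(u)$ counterexamples. Its number of evaluations, its other work and the sizes of its circuits are polynomial in $n$, $\ell$ and $\operatorname{rk}(u)$.*

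If we already have a circuit for $u$, then Lemma 1(a) supplies counterexamples. We call this *minimizing* the circuit. The size of the result is bounded in terms of $n$, $\ell$ and $\operatorname{rk}(u)$ alone, so bit lengths do not accumulate under repeated minimization.

For the reciprocal, note that $g=f^{-1}$ exactly when

$$f(fg-1)=0\quad\text{and}\quad g(fg-1)=0.\tag{3}$$

Lemma 1(a) tests both identities, and Proposition 3(b) bounds the rank of the target.

### 4.2 Logarithms

No polynomial identity like (3) defines the logarithm. We instead factor all values of $f$ simultaneously. Every nonzero value divides the common denominator of our circuit for $f^{-1}$. Splitting this denominator into coprime parts splits $f$ into multiplicative images, and these images are characterized by *integrality* conditions that Lemma 1(b) can test. Integer factoring is not needed.

**Lemma 3 (Exponents).** *In time polynomial in $|C|$ and $\rho(f)$, one can compute pairwise coprime integers $\gamma_1,\dots,\gamma_d\ge2$ such that*

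$$f(x)=\prod_i\gamma_i^{e_i(x)},\qquad e_i(x)\in\{0,\dots,L\},$$

*on the support of $f$, together with circuits for all the indicators $\mathbb 1[f(x)>0,\ e_i(x)=j]$.*

### 4.3 Maximization

Squaring $f$ a total of $L+n$ times concentrates almost all of its norm on the maximizers. The exact values then have exponentially many bits, so we must round. Every exact iterate has rank at most $\rho(f)$, so the only thing that truncation has to remove is numerical error.

**Lemma 4 (Rounding).** *Let $g\ne0$ be a circuit of width $w$, and put $\hat g=g/\|g\|$. Given an integer $r\ge1$ and $\delta=2^{-b}\le1$, an algorithm running in time polynomial in $|g|$, $r$ and $b$ either fails or returns a circuit $h$ with*

$$\|h-\hat g\|\le n\sqrt w\,2^{r+2}\delta .$$

*The circuit $h$ has width at most $r$, and its weights have $O(b+n\log(2r))$ bits. The algorithm does not fail if $\hat g$ is within distance $\delta$ of a function of rank at most $r$.*

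The error grows by an exponential factor in each round, but this costs only $O(n+r)$ bits. Polynomially many bits therefore last through all the rounds.

### 4.4 Pipelines

A *pipeline* composes marginalization, instantiation and product with POW, LOG and MAX. We consider pipelines with integer exponents in which no POW, LOG or MAX lies downstream of a LOG. These include all the example queries of Wang and Kwiatkowska (2023). Logarithms of integers are kept symbolically.

**Theorem 2 (Labels Are Unnecessary).** *Fix a pipeline, and let $C$ be any circuit for its input $p\ge0$ on a vtree $v$. Suppose that the MD-calculus certifies the pipeline for some labelling $\psi$ of $v$, and that $p$ has a PC of size $s$ respecting the md-vtree $(v,\psi)$. Then the pipeline can be evaluated exactly from $C$ alone, in time polynomial in $|C|$ and $s$.*

Since no witness is ever constructed, the witnesses for different operations need not agree.

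**Corollary 1 (Marginal MAP and Mutual Information).** *Let $C$ be a circuit for a distribution $p$. Marginal MAP over $\mathbf Q$ and the entropy $H(\mathbf Q)$ can be computed exactly in time polynomial in $|C|$ and $s_{\mathbf Q}(p)$. The mutual information $I(\mathbf X;\mathbf Y)$ can be computed exactly in time polynomial in $|C|$, $s_{\mathbf X}(p)$, $s_{\mathbf Y}(p)$ and $s_{\mathbf X\cup\mathbf Y}(p)$.*

By Proposition 1, requiring one full-support PC to have these determinisms would force $I(\mathbf X;\mathbf Y)=0$.

With randomness, the input need not even be structured.

**Corollary 2 (Unstructured Inputs).** *Theorem 1 holds with bounded error probability when $C$ is any smooth and decomposable PC with univariate leaves, and the vtree defining $\rho(f)$ is supplied separately.*

## 5 APPLICATION: CAUSAL INFERENCE

An identification formula may divide by several incomparable marginals, and by sums that themselves contain quotients. The MD-calculus cannot certify the extended napkin formula unless the treatment is fixed to one value (Wang and Kwiatkowska, 2023, Section 6.2). We show that one hidden circuit per vertex of the causal diagram suffices for every such formula.

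**Theorem 3 (All Identifiable Effects).** *Fix a causal diagram whose vertices are blocks $\mathbf V_1,\dots,\mathbf V_k$ partitioning $\mathbf V$. Let $C$ compute a positive observational distribution $p$ for this diagram, on a vtree with a subtree $v_i$ over each block. Suppose that, for each $i$, some $\mathbf V_i$-deterministic PC of width at most $s$ computes $p$ on some vtree containing $v_i$.*

*Then, for every identifiable effect between unions of blocks, a circuit for $(\mathbf x,\mathbf y)\mapsto p(\mathbf y\mid do(\mathbf x))$ can be computed from $C$ in time polynomial in $|C|$ and $s$.*

The hypothesis limits only size, since every positive distribution satisfies it for some $s$. For example, $s$ is polynomial whenever $p$ depends only on the number of ones in each block. In contrast, a single PC with all $k$ determinisms would make the blocks pairwise independent.

## 6 CONCLUSION

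For structured PCs, the tractability that marginal determinism provides is a property of the distribution and the vtree, and can be obtained from any circuit that represents them. Our results are theoretical, and we have not optimized the polynomials.

The witness must be exact. If $S(x)$ counts the satisfied clauses of a CNF, then $1+\varepsilon S$ has a small structured PC and is nearly constant, yet maximizing it is NP-hard. We leave open whether a witness of polynomial size can be *found* whenever one exists, and whether polynomial time is possible when its vtree is also unknown.

## A Hidden Determinism Proofs

**Proof of Proposition 1.** We prove by induction that if the marginal of $c_{m,i}$ on $(\mathbf X\cup\mathbf Y)\cap\phi(m)$ is everywhere positive, then it is a function of $\mathbf X$ times a function of $\mathbf Y$. This is immediate if $\phi(m)$ misses either set, which covers the leaves.

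Otherwise, suppose that (1) has two nonzero terms. Take $\mathbf x$ from the projected support of the first and $\mathbf y$ from that of the second. By the two determinisms, a term that is positive at $(\mathbf x,\mathbf y)$ would have to be both the first and the second. This contradicts positivity. So there is exactly one nonzero term, and the induction hypothesis applies to its two factors. ∎

**Proof of Proposition 2.** Unless NP = RP, satisfiability cannot be decided in polynomial time for CNFs promised to have at most one model (Valiant and Vazirani, 1986). The negation of such a CNF is a DNF, and so has a small structured DNNF on every vtree. It is either a tautology or false at exactly one assignment $x^*$.

In both cases it has a deterministic circuit of width at most 2. In the second case, the two functions at $m$ are "equal to $x^*$ on $\phi(m)$" and its negation, and the negation is a disjoint union of three products. The assumed algorithm would distinguish the two cases in polynomial time. ∎

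**Proof of Proposition 3.** (a) Sum out $\mathbf V\setminus\mathbf Q$ in a witness. The functions at nodes disjoint from $\mathbf Q$ become constants. In every remaining sum, at most one term is nonzero at each assignment. Raising these constants and the remaining weights to the power $k$ therefore gives a circuit for $p(\mathbf Q)^k$ of no greater width. The two vtrees induce the same cuts of $\mathbf Q$, so (2) gives the bound.

(b) Fix a square submatrix of order $\rho(f)+1$ at any vtree node. Expand its determinant over permutations, and group the nonzero products of entries by their value. This gives distinct numbers $u_1,\dots,u_t>0$ with integer coefficients $n_1,\dots,n_t$. The corresponding minor of $f^k$ is $\sum_jn_ju_j^k$, which vanishes for all $k\ge1$. By the Vandermonde determinant, every $n_j$ is zero. The corresponding minor of $\tau\circ f$ is $\sum_jn_j\tau(u_j)=0$. ∎

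**Proof of Proposition 4.** (a) Let $p(\mathbf X)$ be proportional to the example in Section 3.2. Put $Y_0=0$ and $Y_i=Y_{i-1}\oplus X_i\oplus N_i$, where the $N_i$ are independent Bernoulli$(1/3)$ variables. On the linear vtree $X_1,Y_1,X_2,Y_2,\dots$ the distribution has constant width, and $\rho(p(\mathbf X))\le4$.

In an $\mathbf X$-deterministic PC, fixing $\mathbf x$ leaves at most one term in each sum that meets $\mathbf X$. Hence $p(\mathbf x,\cdot)$ is proportional to a product of circuit functions, one at each maximal vtree node disjoint from $\mathbf X$. Consecutive $Y_i$ are dependent given $\mathbf x$, so there is just one such node, with scope $\mathbf Y$. Its list contains a multiple of each of the $2^d$ distinct conditionals $p(\mathbf Y\mid\mathbf x)$.

(b) Vinall-Smeeth (2024) constructs Boolean functions $F$ with structured d-DNNFs of size $s$, such that every structured DNNF for $\neg F$ has size superpolynomial in $s$. Let $f=1+F$. It has a PC of size polynomial in $s$. Its power rank is also polynomial, because $f^k=1+(2^k-1)F$.

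Take a deterministic PC for $f$. In each table and each sum, keep only the entries or terms that attain the least positive value of that function. By induction and determinism, each function is thereby restricted to the set on which it takes that value. The root now has support $F^{-1}(0)$. Forgetting the weights gives a structured DNNF for $\neg F$, so the PC has superpolynomial size. ∎

## B Operations

### B.1 Tests and Learning

**Proof of Lemma 1.** (a) Form a circuit for $h^2$. Fix the variables one at a time, always choosing the value with the larger marginal. Each choice keeps at least half of the sum.

(b) Write $h=h_0/D$, where $h_0$ has integer weights and $D$ is a positive integer. Let $c_m(a)\in\mathbb Z^{w_m}$ be the vector of values of the list at $m$ in $h_0$. Let $\Lambda_m$ be the lattice generated by these vectors and $D\mathbb Z^{w_m}$.

By bilinearity, $\Lambda_m$ is generated by $D\mathbb Z^{w_m}$ and the images under (1) of pairs of basis vectors of $\Lambda_{m_1}$ and $\Lambda_{m_2}$. We compute bases bottom-up in Hermite normal form, which takes polynomial time (Kannan and Bachem, 1979). Their entries lie in $[0,D]$. Now $h$ is integer-valued exactly when the root lattice is $D\mathbb Z$. If it is not, fix the variables one at a time so that the test continues to fail. ∎

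**Proof of Lemma 2.** This is the multiplicity automaton learner, specialized to one vtree. At each non-root node we maintain sets $I_m\subseteq A_m$ and $J_m\subseteq B_m$, initially empty, such that $U_m=u[I_m,J_m]$ is square and nonsingular. At the root, $J_m$ consists of the empty assignment.

Consider the identity

$$u(a,b)=u[a,J_m]\;U_m^{-1}\;u[I_m,b].\tag{4}$$

If it fails at $(a,b)$, then the Schur complement is nonzero, so adding $a$ to $I_m$ and $b$ to $J_m$ preserves nonsingularity. This can happen at most $\operatorname{rk}(u)$ times per node.

The hypothesis has a function $h_{m,b}$ for each $b\in J_m$, and we collect these in a row vector $h_m$. At leaves, $h_{m,b}(a)=u(a,b)$. At internal nodes,

$$h_{m,b}(a_1,a_2)=\sum_{i\in I_{m_1}}\sum_{j\in I_{m_2}}\big(h_{m_1}(a_1)U_{m_1}^{-1}\big)_i\,\big(h_{m_2}(a_2)U_{m_2}^{-1}\big)_j\;u(i,j,b).$$

This has the form (1), and its weights have polynomial bit length by Cramer's rule.

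Given a counterexample $x$, take a lowest node $m$ such that $h_{m,b}(a)\ne u(a,b)$ for some $b\in J_m$, where $a$ is the restriction of $x$ to $\phi(m)$. The root has this property and no leaf does. So $m$ exists and is internal, and we write $a=(a_1,a_2)$. Both children of $m$ are correct on $x$.

Suppose that (4) held at $m_1$ for $(a_1,(a_2,b))$, and at $m_2$ for every $(a_2,(i,b))$ with $i\in I_{m_1}$. Substituting the latter identities into the former would give $h_{m,b}(a)=u(a,b)$. Hence one of these identities fails. We find it by evaluation and enlarge the corresponding pair of sets. ∎

**Proof of Theorem 1(c).** Run the learner on $f^{-1}$, whose rank is at most $\rho(f)$. Test each hypothesis against (3). A violation is a counterexample, and a hypothesis with no violation is correct. Then $f^0=ff^{-1}$. Other powers are obtained by multiplying by $f$ or $f^{-1}$ and minimizing after each step. Every intermediate function has rank at most $\rho(f)$ by Proposition 3(b). Finally, undo the initial scaling. ∎

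### B.2 Exponents

**Proof of Lemma 3.** Compute circuits for $f^{-1}$ and $\chi=f^0$. Clearing denominators in the first gives a positive integer $N$, of polynomial bit length, such that $Nf^{-1}$ is integer-valued. Every nonzero value of $f$ divides $N$. If $N=1$, take $d=0$.

Otherwise, we maintain a set $\Gamma$ of pairwise coprime integers greater than 1, such that $N$ is a product of positive powers of all of them. Initially $\Gamma=\{N\}$. Each round has three steps.

*Step 1: splitting $f$.* For $\gamma\in\Gamma$, write $N=N_\gamma N'$, where $N_\gamma$ is a power of $\gamma$ and $N'$ is coprime to $\gamma$. Let $u_\gamma=\gcd(f,N_\gamma)$ on the support of $f$, and zero elsewhere. Since $f(x)$ divides $N$, this function keeps exactly those prime factors of $f(x)$ that divide $\gamma$, with their multiplicities. So $f=\prod_\gamma u_\gamma$, and every integer power of $u_\gamma$ is a multiplicative image of $f$, of rank at most $\rho(f)$.

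Run two learners, with targets $u_\gamma$ and $u_\gamma^{-1}$. Both targets can be evaluated in polynomial time. For the current hypotheses $g$ and $g'$, use Lemma 1 to test that

$$gg'=\chi,\qquad(1-\chi)g=0,$$

and that the four functions

$$g,\qquad N_\gamma g',\qquad fg',\qquad N'gf^{-1}$$

are integer-valued.

The targets satisfy these conditions at every assignment. A violation is therefore a counterexample for at least one learner, and evaluation tells us which. After at most $4n\rho(f)$ violations, all tests pass.

At that point $g$ vanishes off the support. On the support, $g$ is an integer dividing $N_\gamma$, and $f/g$ is an integer dividing $N'$. Coprimality gives $|g|=u_\gamma$. Thus $g^2$ is a circuit for $u_\gamma^2$.

*Step 2: checking the base.* By multiplying and minimizing, compute circuits for $u_\gamma^{2j}$ with $0\le j\le L+1$, where $u_\gamma^0=\chi$. A linear combination of them computes

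$$\chi\prod_{j=0}^{L}\big(u_\gamma^2-\gamma^{2j}\big).\tag{5}$$

Since $u_\gamma\le2^L$, this is identically zero exactly when every nonzero value of $u_\gamma$ is a power of $\gamma$. If that holds for all $\gamma$, then $\Gamma$ is the required base. Lagrange interpolation at $1,\gamma^2,\dots,\gamma^{2L}$ then expresses each required indicator as a linear combination of the same circuits, and we stop.

*Step 3: refining the base.* Otherwise, Lemma 1(a) finds an $x$ at which some instance of (5) is nonzero. Then $f(x)$ is positive and is not a product of powers of members of $\Gamma$. Apply factor refinement (Bach et al., 1993) to $\Gamma\cup\{f(x)\}$. In polynomial time it returns a set $\Gamma'$ of pairwise coprime integers greater than 1, each dividing an input, such that every input is a product of their powers.

All primes involved divide $N$, so every member of $\Gamma'$ occurs in the factorization of $N$. Since $\Gamma'\ne\Gamma$, some member of $\Gamma$ splits into at least two factors. The number of factors of $N$, counted with multiplicity, therefore increases. Replace $\Gamma$ by $\Gamma'$ and repeat. There are at most $\log_2N$ rounds. ∎

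**Proof of Theorem 1(b) and (d).** For (b), take $E_i=\sum_jj\,\mathbb 1[f>0,\ e_i=j]$. If the original function was scaled by $D$, add the term $-\chi\log D$.

For (d), choose positive rationals $t_i$ with $|\ln t_i-\alpha\ln\gamma_i|\le\varepsilon/(4L)$. Since $\sum_ie_i\le L$, the function $\chi\prod_it_i^{e_i}$ is within a factor $e^{\pm\varepsilon/4}$ of $f^\alpha$. Each factor $\chi t_i^{e_i}$ is a linear combination of the indicators. The $\gamma_i$ are multiplicatively independent, so each partial product is a multiplicative image of $f$. We can therefore multiply the factors one at a time, minimizing after each. Approximating $D^{-\alpha}$ within a factor $e^{\pm\varepsilon/4}$ undoes the scaling. ∎

### B.3 Maximization

**Proof of Lemma 4.** *Choosing subspaces.* Fix a non-root node $m$, and let $M$ be the matrix of $\hat g$ at $m$. Let $z_1,z_2,\dots$ be the orthonormal basis obtained by Gram–Schmidt from the functions $\bar c_{m,i}$ in (2). Put $y_j=Mz_j$. Then $M=\sum_jy_jz_j^\top$, with at most $w$ terms.

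Greedily select up to $r$ of the $y_j$, each time taking one that is farthest from the span of those already selected. Stop early if this distance is zero. Let $P_m$ be the orthogonal projection onto the resulting span, and let $\eta$ be the largest remaining distance. Fail if $\eta>2^{r+1}\delta$. Otherwise, with $P_m$ acting on the variables $\phi(m)$,

$$\|\hat g-P_m\hat g\|\le\sqrt w\,\eta\le\sqrt w\,2^{r+1}\delta.\tag{6}$$

*No failure near low rank.* Suppose that $\|M-M'\|_F\le\delta$ for a matrix $M'$ of rank at most $r$, and that $\eta>0$. Number the selected vectors $y_1,\dots,y_r$, and let $y_{r+1}$ attain $\eta$. Gram–Schmidt on these vectors gives an upper triangular matrix $T$. By the greedy rule, $T_{ii}\ge\eta$ and $|T_{ij}|\le T_{ii}$ for $j>i$.

Choose a unit vector $\xi\in\mathbb R^{r+1}$ with $M'\sum_j\xi_jz_j=0$. Then $\|T\xi\|=\|\sum_j\xi_jy_j\|\le\delta$, so

$$|\xi_i|\le\delta/\eta+\sum_{j>i}|\xi_j|.$$

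Backward induction gives $1\le\sum_i|\xi_i|\le(2^{r+1}-1)\delta/\eta$. Thus the algorithm does not fail.

*Building the circuit.* At each non-root node, let $(u_{m,i})_i$ be the Gram–Schmidt basis of the selected span. At the root, take $u_{m,1}=\hat g$. Define $h^*$ by the leaf tables $u_{m,i}$ and the weights

$$\theta_{m,ijk}=\langle u_{m,i},\,u_{m_1,j}\otimes u_{m_2,k}\rangle\in[-1,1].$$

Let $R_m$ be the identity at leaves, and let $R_m=(R_{m_1}P_{m_1})\otimes(R_{m_2}P_{m_2})$ otherwise. By induction, the $i$-th function at $m$ in $h^*$ is $R_mu_{m,i}$. So $h^*$ is obtained from $\hat g$ by applying each of the $2n-2$ projections once. Projections have norm at most 1, so telescoping and (6) give

$$\|h^*-\hat g\|\le(2n-2)\sqrt w\,2^{r+1}\delta.$$

Obtain $h$ by truncating all weights toward zero to $b'$ binary places. Each value of $h^*$ is a sum of at most $r^{2n}$ products of $2n-1$ numbers in $[-1,1]$. Hence $\|h-h^*\|\le2^{n/2}\cdot2n\,r^{2n}2^{-b'}$. This is at most $\delta$ for some $b'=O(b+n\log(2r))$, and the stated error bound follows.

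*Bit complexity.* All inner products among the functions $c_{m,i}$ and $c_{m_1,j}\otimes c_{m_2,k}$, and among the $\bar c_{m,i}$, are rationals computable in polynomial time. Perform Gram–Schmidt exactly, keeping the normalizing scalars separate. Every $z_j$, $y_j$ and $u_{m,i}$ is then a rational combination of these functions, times a scalar whose square is rational. All squared distances are rational, and each weight of $h^*$ is a signed square root of a rational. These rationals have polynomial bit length, so the comparisons and truncations take polynomial time. ∎

**Proof of Theorem 1(a).** Minimize $C$. Try $r=1,2,4,\dots$, skipping values below its width, until the following procedure completes. Set

$$K=L+n,\qquad\lambda=2n+2r+6,\qquad\varepsilon_j=2^{-n-4-\lambda(K-j)},\qquad f_j=\frac{f^{2^j}}{\|f^{2^j}\|}.$$

We construct circuits $g_0,\dots,g_K$ of width at most $r$ with $\|g_j-f_j\|\le\varepsilon_j$. To obtain $g_0$, apply Lemma 4 to $f$ with $\delta=2^{-\lambda}\varepsilon_0$.

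Suppose that we have $g_j$. Since $|g_j+f_j|\le3$ pointwise, $\|g_j^2-f_j^2\|\le3\varepsilon_j$. By Cauchy–Schwarz, $\|f_j^2\|\ge2^{-n/2}$. For nonzero vectors $a$ and $a'$, their normalizations are within $2\|a-a'\|/\|a'\|$ of each other. Hence

$$\left\|\frac{g_j^2}{\|g_j^2\|}-f_{j+1}\right\|\le6\cdot2^{n/2}\varepsilon_j\le\delta_j:=2^{n+3}\varepsilon_j.$$

Apply Lemma 4 with $\delta=\delta_j$ to $g_j^2$, which has width at most $r^2$. If it succeeds, its output $g_{j+1}$ satisfies

$$\|g_{j+1}-f_{j+1}\|\le(1+nr2^{r+2})\delta_j\le2^\lambda\varepsilon_j=\varepsilon_{j+1}.$$

Each $f_j$ has rank at most $\rho(f)$, so no call fails once $r\ge\rho(f)$. All weights of the $g_j$ have $O(\lambda K+n\log(2r))$ bits. The total time is therefore polynomial in $|C|$ and $\rho(f)$.

Finally, apply Lemma 1(a) to $g_K$. The assignment $x$ that it returns satisfies

$$f_K(x)\ge2^{-n/2}(1-\varepsilon_K)-\varepsilon_K>2^{-n-1}.$$

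Let $\mu=\max f\le2^L$. If $x$ were not a maximizer, integrality would give $f(x)\le\mu-1$, and so

$$f_K(x)\le\big(f(x)/\mu\big)^{2^K}\le(1-2^{-L})^{2^{L+n}}\le2^{-2^n}\le2^{-n-1}.$$

Thus $x$ is a maximizer. This argument applies to every completed run, even one with $r<\rho(f)$. ∎

### B.4 Pipelines

**Proof of Theorem 2.** Run the pipeline on $C$. For marginalization, instantiation and product, use the algorithms of Wang and Kwiatkowska (2023). These remain correct with signed weights, and their output vtrees do not depend on the labels. For POW, LOG and MAX, use Theorem 1. Operations downstream of a LOG extend by linearity in each argument.

Compare this with running the certified pipeline on the hidden PC. The two runs compute the same functions on the same vtrees, ignoring nodes of empty scope. By soundness of the MD-calculus, each operand of POW, LOG or MAX in the hidden run is a deterministic PC. It has size $s^{O(1)}$, because the pipeline is fixed. By Proposition 3(a), that operand has power rank $s^{O(1)}$. Each of the boundedly many steps of our run therefore takes polynomial time. ∎

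**Proof of Corollary 1.** Marginalize $C$ to $\mathbf Q$, and apply Proposition 3(a) and Theorem 1. Part (a) of the theorem gives marginal MAP. Part (b) gives

$$H(\mathbf Q)=-\sum_i\log\gamma_i\sum_{\mathbf q}p(\mathbf q)E_i(\mathbf q),$$

where the inner sums are inner products of circuits. Finally, $I(\mathbf X;\mathbf Y)=H(\mathbf X)+H(\mathbf Y)-H(\mathbf X\cup\mathbf Y)$. ∎

**Proof of Corollary 2.** Use Lemma 2 to learn $f$ on the supplied vtree, noting that $\operatorname{rk}(f)\le\rho(f)$. To test a hypothesis, replace every leaf table in it and in $C$ by its affine interpolant. By decomposability both circuits then compute multilinear polynomials, which are equal exactly when they agree on $\{0,1\}^n$. Evaluation at random integer points tests this with exponentially small error. If they differ, fixing the variables one at a time finds a Boolean counterexample. Apply Theorem 1 to the learned circuit. ∎

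## C Causal Inference

**Proof of Theorem 3.** *The form of $p$.* Let $D_i$ be the hidden PC for block $i$. Applying (2) at the root of $v_i$ gives

$$p=\sum_jd_{ij}(\mathbf v_i)\,\bar d_{ij}(\mathbf v\setminus\mathbf v_i).$$

Discard the indices with $\bar d_{ij}\equiv0$. We claim that the remaining $d_{ij}$ have disjoint supports.

Suppose that two of them were positive at the same $\mathbf v_i$. Each would be reached from the root by a path of terms that are positive on some extension of $\mathbf v_i$. Where the two paths first diverge, a sum would have two terms whose projected supports contain $\mathbf v_i$. This contradicts $\mathbf V_i$-determinism.

Let $u_i=\sum_jd_{ij}$, which is positive because $p$ is. Let $\sigma_i(\mathbf v_i)$ be the unique $j$ with $d_{ij}(\mathbf v_i)>0$. Then $p/u_i$ depends on $\mathbf v_i$ only through $\sigma_i$. Since this holds for every $i$, the distribution $p$ belongs to the class $\mathcal F$ of functions

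$$T\big(\sigma_1(\mathbf v_1),\dots,\sigma_k(\mathbf v_k)\big)\prod_{i=1}^ku_i(\mathbf v_i)^{a_i},\qquad T>0,\quad a_i\in\mathbb Z.$$

This class is closed under products and reciprocals. It is also closed under summing out or instantiating block $i$, since the result has $a_i=0$ and a table that ignores $\sigma_i$.

*Ranks in $\mathcal F$.* At a vtree node whose scope is a union of blocks, rows with the same values of the $\sigma_i$ are proportional. The rank there is at most $s^k$.

At a node $m$ inside block $i$, fixing the other blocks leaves a linear combination of the functions $d_{ij}^{a_i}$. The part of $D_i$ on $v_i$ is deterministic, so raising its nonzero weights to the power $a_i$ computes these functions. Every column therefore lies in the span of the at most $s$ functions that this circuit has at $m$.

Thus every member of $\mathcal F$ has rank at most $s^k$. Since $\mathcal F$ is closed under powers, every member also has power rank at most $s^k$.

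*Evaluation.* By completeness of the identification algorithm (Shpitser and Pearl, 2006; Huang and Valtorta, 2006), an identifiable effect is obtained from $p$ by products, quotients and sums over blocks, followed by instantiating any remaining blocks outside the treatment and outcome. The sequence of operations depends only on the diagram and the query.

We regard every intermediate function as a function on the vtree of $C$, so all products are tractable. Every intermediate function lies in $\mathcal F$, so Theorem 1(c) computes each reciprocal in time polynomial in $s^k$ and the size of the current circuit. The number of operations is fixed, and the claim follows. ∎
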